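# A Short Complexity Proof for Fully First-Order Methods in Contextual Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) introduced two gradient-only algorithms for contextual stochastic bilevel optimization: a double-loop method of complexity $\widetilde{\mathcal O}(\epsilon^{-6})$ and a multilevel Monte Carlo method of expected complexity $\widetilde{\mathcal O}(\epsilon^{-4})$. We give a short, self-contained proof of both results, for the same algorithms and under the same assumptions. The proof compares every penalty estimator with one bounded, unbiased hypergradient sample that depends on neither the penalty parameter nor the length of the inner loop. One elementary lemma on stochastic gradient descent, applied twice, bounds the mean-square distance between the two. All bias and variance estimates follow from this single bound. The minimizer of the penalized problem, around which the original proof is built, is never used.

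## 1 Introduction

In contextual stochastic bilevel optimization (CSBO), due to Hu et al. (2023), the lower-level decision responds both to the upper-level decision $x$ and to a random context $\xi$:

$$
\begin{array}{ll}
\min\limits_{x\in\mathbb R^{d_x}} & F(x):=\mathbb E_{\eta,\xi}[f(x,y^\star(x;\xi);\eta,\xi)]\\[2pt]
\text{where} & y^\star(x;\xi):=\arg\min\limits_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)].
\end{array}\tag{1}
$$

The function $g$ is strongly convex in $y$. The laws $\mathbb P_\xi$ and $\mathbb P_{\eta|\xi}$ are arbitrary and are accessed by sampling.

Anonymous (2026), which we call *the source paper*, solves (1) without Hessians. Its algorithms run stochastic gradient descent (SGD) on $g$ and on $g+f/\lambda$ with shared samples, producing iterates $y^t$ and $z^t$. They then estimate $\nabla F$ from a gradient difference multiplied by the large penalty parameter $\lambda$. The difficulty is to show that this multiplication does not amplify the inner-loop errors.

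The original proof compares $z^t-y^t$ with the difference of the two exact minimizers. That target moves with $\lambda$. One must therefore also bound its size, expand it in $1/\lambda$ to control the bias, and show that its rescaled version is Lipschitz in $1/\lambda$ to compare Monte Carlo levels.

We compare $\lambda(z^t-y^t)$ with the solution of the linear system of implicit differentiation, which is the same for all $\lambda$. This has three consequences.

- One inequality (Proposition 3.1) controls the penalty bias, the inner-loop bias, the second moments and the differences between levels.
- One induction (Lemma A.1) handles both inner sequences, with no separate burn-in phase.
- Both complexity theorems follow at full strength, including the level-dependent stepsize of the accelerated method.

### 1.1 Related Work

Hu et al. (2023) obtained the rates $\widetilde{\mathcal O}(\epsilon^{-6})$ and $\widetilde{\mathcal O}(\epsilon^{-4})$ for CSBO with second-order oracles. The faster rate uses random truncated multilevel Monte Carlo (RT-MLMC); see also Hu et al. (2021). The first-order algorithms and complexity results studied here belong to the source paper, which contains the only earlier proof of them that we know.

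Without contexts, the penalty estimator was analyzed by Kwon et al. (2023). The idea of tracking the difference of two coupled inner iterates appears in Kwon et al. (2024), and it is also used by Chen et al. (2026) and the source paper. For finite sums, Zhou & Niu (2026, Section 4.1) rescale this difference by $\lambda$. They define the maps that we call $h_1,h_2$ and record their monotonicity and Lipschitz properties. All of these analyses aim at a target that depends on $\lambda$, and pass from the penalized problem to $F$ in a separate step.

Our target is the usual one for methods that keep an explicit variable for the linear system. Such methods update it with Hessian-vector products (Arbel & Mairal, 2022; Dagréou et al., 2022) or with projected finite-difference steps (Yang et al., 2023; Pan & Yang, 2026).

The closest argument to ours is that of Iutzeler et al. (2024). They view the derivative of SGD with respect to a parameter as inexact SGD, and apply one lemma first to the iterates and then to their derivatives. We use this scheme for a difference quotient in the parameter $1/\lambda$. What we add is the resulting comparison of all penalty estimators with one common sample, and its use in place of the separate bias and multilevel analyses. The smoothness and descent lemmas below are standard (Ghadimi & Wang, 2018; Ghadimi & Lan, 2013). No result from any of these papers is assumed.

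### 1.2 Preliminaries and Notation

Subscripts $1$ and $2$ on $\nabla$ and $\nabla^2$ refer to $x$ and $y$. Norms are Euclidean or operator norms, $[K]=\{1,\dots,K\}$, and $\widetilde{\mathcal O}$ hides logarithmic factors. We put $\bar f=\mathbb E_{\eta|\xi}f$ and $\bar g=\mathbb E_{\eta|\xi}g$. A map $\Phi$ is *$m$-strongly monotone* if $\langle\Phi(w)-\Phi(w'),w-w'\rangle\ge m\|w-w'\|^2$ for all $w,w'$.

The letter $C$ denotes a constant that may change from line to line. It depends only on the positive constants $\mu_g,\ell_{f,0},\ell_{f,1},\ell_{g,1},\ell_{g,2},\tau_g,b$ introduced next.

## 2 Algorithms

This section restates the setting and the two methods of the source paper.

### 2.1 Assumptions and Aims

As in that paper, the sample functions and their derivatives are taken to be integrable.

**Assumption 2.1.** *For all $\eta$ and $\xi$:*

*(i) $f$ and $g$ are $C^2$ in $(x,y)$.*

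*(ii) $g$ is $\mu_g$-strongly convex in $y$.*

*(iii) As functions of $(x,y)$, the maps $f,\nabla f,\nabla g,\nabla^2g$ have Lipschitz constants $\ell_{f,0},\ell_{f,1},\ell_{g,1},\ell_{g,2}$.*

*(iv) $\mathbb E_{\eta|\xi}\|\nabla g-\nabla\bar g\|^2\le\tau_g^2$ at every $(x,y)$.*

*(v) $\inf F>-\infty$.*

We abbreviate $\mu=\mu_g$, $\ell=\ell_{g,1}$ and $\lambda_0=2\ell_{f,1}/\mu$. Note that $\mu\le\ell$, $\|\nabla f\|\le\ell_{f,0}$ and $\|\nabla^2g\|\le\ell$. By dominated convergence, $\bar f$ may be differentiated once and $\bar g$ twice under the expectation, and they inherit (ii) and (iii).

Each algorithm starts at a given $x_1$ and returns $x_R$, where $R$ is uniform on $[K]$ and independent of the run. The aim is *$\epsilon$-stationarity*, meaning $\mathbb E\|\nabla F(x_R)\|^2\le\epsilon^2$. We write $\Delta=F(x_1)-\inf F$.

### 2.2 The Basic Algorithm

An outer iteration at the point $x$ draws a fresh $\xi\sim\mathbb P_\xi$ and chooses an initial point $y^0$ subject to the following condition.

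**Assumption 2.2.** *In every outer iteration, $\bar g(x,y^0;\xi)-\bar g(x,y^\star(x;\xi);\xi)\le b$.*

It then draws fresh independent samples $\eta,\eta^0,\eta^1,\dots$ from $\mathbb P_{\eta|\xi}$. For a penalty parameter $\lambda\ge\lambda_0$, it sets $z^0=y^0$ and runs

$$
\begin{aligned}
y^{t+1}&=y^t-\beta_t\nabla_2g(x,y^t;\eta^t,\xi),\\
z^{t+1}&=z^t-\beta_t\nabla_2(g+\lambda^{-1}f)(x,z^t;\eta^t,\xi),
\end{aligned}
\qquad
\beta_t=\min\Big\{\frac{8}{\mu(t+1)},\frac{\mu}{16\ell^2}\Big\}.\tag{2}
$$

After $T$ steps the hypergradient estimator is

$$
G(T,\lambda)=\nabla_1f(x,z^T;\eta,\xi)+\lambda\big[\nabla_1g(x,z^T;\eta,\xi)-\nabla_1g(x,y^T;\eta,\xi)\big].\tag{3}
$$

> **Algorithm 1** (Anonymous, 2026). Fix $c_\alpha,C_T>0$. For $k=1,\dots,K$:
>
> 1. Set $\lambda_k=\lambda_0(k+1)^{1/4}$, $\alpha_k=c_\alpha/\sqrt{k+1}$ and $T_k=\lceil C_T\lambda_k^2\log(\lambda_k+1)\rceil$.
> 2. Compute $G(T_k,\lambda_k)$ at $x=x_k$, and set $x_{k+1}=x_k-\alpha_kG(T_k,\lambda_k)$.

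### 2.3 The Accelerated Algorithm

The estimator at level $n\ge0$ is $G_n=G(2^n,2^{n/2}\lambda_0)$. All levels share $\xi$, $y^0$ and the samples $\eta,\eta^0,\eta^1,\dots$. A level $\nu\in[N]$ is drawn independently of these and of the past, with

$$
\mathbb P(\nu=n)=p_n=\frac{2^{-n}}{1-2^{-N}}.
$$

Steps at high levels are damped: let $s_n=1$ for $n\le c_0N$ and $s_n=a_1$ for $n>c_0N$. The search direction is

$$
V=s_\nu\big(G_0+p_\nu^{-1}(G_\nu-G_{\nu-1})\big).\tag{4}
$$

> **Algorithm 2** (Anonymous, 2026). Fix an integer $N\ge1$, $\alpha_0>0$, $a_1\in[0,1]$ and $c_0\in(0,1]$. For $k=1,\dots,K$:
>
> 1. Draw $\nu$, and compute $G_0$, $G_{\nu-1}$ and $G_\nu$ at $x=x_k$.
> 2. Set $x_{k+1}=x_k-\alpha_0V$.

The source paper takes $a_1\in(0,1)$. The proof below also covers the endpoints.

## 3 Complexity Analysis

The two theorems are numbered as in the source paper, and all proofs are in Appendix A. We begin with the basic method.

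**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies*

$$
\mathbb E\|\nabla F(x_R)\|^2\le C'\,\frac{\Delta+\log(K+1)}{\sqrt K},
$$

*where $C'$ depends only on $c_\alpha$, $C_T$ and the constants in the assumptions. Hence $K=\widetilde{\mathcal O}(\epsilon^{-4})$ iterations give $\epsilon$-stationarity. They use $\widetilde{\mathcal O}(\epsilon^{-4})$ samples of $\xi$ and evaluations of $\nabla_1f,\nabla_1g$, and $\widetilde{\mathcal O}(\epsilon^{-6})$ samples of $\eta$ and evaluations of $\nabla_2f,\nabla_2g$.*

This theorem and the next rest on one estimate. Whenever we discuss a single outer iteration, expectations are conditional on the earlier ones, so $x$ is fixed. With $y^\star=y^\star(x;\xi)$, define

$$
\begin{aligned}
u^\star&=-\big[\nabla^2_{22}\bar g(x,y^\star;\xi)\big]^{-1}\nabla_2\bar f(x,y^\star;\xi),\\
G^\star&=\nabla_1f(x,y^\star;\eta,\xi)+\nabla^2_{12}g(x,y^\star;\eta,\xi)\,u^\star,
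\end{aligned}\tag{5}
$$

where $(\eta,\xi)$ is the same pair as in (3). Then $\|u^\star\|\le\ell_{f,0}/\mu$, and so $\|G^\star\|\le C$. Implicit differentiation gives $\mathbb EG^\star=\nabla F(x)$; see Lemma A.2.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, for all $T\ge1$ and $\lambda\ge\lambda_0$,*

$$
\mathbb E\|G(T,\lambda)-G^\star\|^2\le C\big(T^{-1}+\lambda^{-2}\big).\tag{6}
$$

Since $G^\star$ is unbiased, (6) bounds the bias. Since $G^\star$ is bounded, (6) bounds the second moment. Since $G^\star$ is common to all levels, (6) bounds $G_n-G_{n-1}$ in mean square. These three facts give the main result.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, there is $C_1\ge1$, depending only on the constants in the assumptions, such that Algorithm 2 satisfies*

$$
\mathbb E\|\nabla F(x_R)\|^2\le\frac{2\Delta}{\alpha_0K}+C_1\big(2^{-c_0N}+\alpha_0N\big).\tag{7}
$$

*In particular, the output is $\epsilon$-stationary whenever*

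$$
N\ge\frac1{c_0}\log_2\frac{3C_1}{\epsilon^2},\qquad
\alpha_0\le\frac{\epsilon^2}{3C_1N},\qquad
K\ge\frac{6\Delta}{\alpha_0\epsilon^2}.\tag{8}
$$

*Thus it suffices to take $N=\lceil C_N\log\epsilon^{-1}\rceil$ with $C_N$ sufficiently large, $\alpha_0=\Theta(\epsilon^2/N)$ and $K=\mathcal O(\epsilon^{-4}\log\epsilon^{-1})$. The algorithm then uses $\mathcal O(\epsilon^{-4}\log\epsilon^{-1})$ samples of $\xi$ and evaluations of $\nabla_1f,\nabla_1g$. In expectation it uses $\mathcal O(\epsilon^{-4}\log^2\epsilon^{-1})$ samples of $\eta$ and evaluations of $\nabla_2f,\nabla_2g$.*

**Remark 3.1.** As $\epsilon\to0$, any $C_N>2/(c_0\log2)$ satisfies (8), which is the threshold obtained in the source paper. That paper also requires $\alpha_0\le a_1/(8\ell_{F,1})$, where $\ell_{F,1}$ is the Lipschitz constant of $\nabla F$, and takes $c_\alpha$ small and $C_T$ large. These conditions may be imposed, but the proof below does not need them.

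The table shows what becomes of the twelve lemmas proved in the appendix of the source paper.

| Lemmas there | Purpose | Treatment here |
|---|---|---|
| A.4 | Smoothness of $F$ | Kept, as Lemma A.2 |
| A.5 | Strong convexity after penalization | Kept, as monotonicity of $h_2$ |
| A.6, A.9 | Inner errors and their coupled difference, by two inductions with burn-in | One induction, applied twice |
| A.7, A.8 | Sensitivity and expansion of the penalized minimizer | Not needed |
| A.10–A.13 | Bias of the estimators | (6) and Jensen's inequality |
| A.14, A.15 | Level variance, through Lipschitz dependence of the exact penalty estimator on $1/\lambda$ | (6) and the triangle inequality |

## A Proofs of Main Results

Section A.1 proves the SGD lemma, and Section A.2 proves two standard facts about $F$. Section A.3 establishes Proposition 3.1, from which Sections A.4 and A.5 derive the theorems.

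### A.1 A Useful Lemma

SGD approaches any point at which its update direction is centered noise plus a small residual.

**Lemma A.1.** *Let $\Phi_t:\mathbb R^d\to\mathbb R^d$ be random maps whose realizations are $\frac{3\ell}2$-Lipschitz and $\frac\mu2$-strongly monotone. Let $w^0,w^\star$ be deterministic, and let $w^{t+1}=w^t-\beta_t\Phi_t(w^t)$ with $\beta_t$ as in (2). Suppose that $\Phi_t(w^\star)=\zeta^t+r^t$ and that, for some $A,\delta\ge0$ and all $t$,*

$$
\|w^0-w^\star\|^2\le A,\qquad
\mathbb E[\zeta^t\mid w^t]=0,\qquad
\mathbb E\|\zeta^t\|^2\le A,\qquad
\mathbb E\|r^t\|^2\le A(\beta_t+\delta).
$$

*Then $m_t:=\mathbb E\|w^t-w^\star\|^2\le CA(\beta_t+\delta)$ for all $t\ge0$.*

*Proof.* Put $e=w^t-w^\star$ and $q=\Phi_t(w^t)-\Phi_t(w^\star)$. Expanding the square gives

$$
\|w^{t+1}-w^\star\|^2\le\|e\|^2-2\beta_t\langle e,q+\zeta^t+r^t\rangle+3\beta_t^2\big(\|q\|^2+\|\zeta^t\|^2+\|r^t\|^2\big).
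$$

Monotonicity, the Lipschitz bound with $\beta_t\le\mu/(16\ell^2)$, and Young's inequality give, respectively,

$$
2\langle e,q\rangle\ge\mu\|e\|^2,\qquad
3\beta_t\|q\|^2\le\tfrac\mu2\|e\|^2,\qquad
-2\langle e,r^t\rangle\le\tfrac\mu4\|e\|^2+\tfrac4\mu\|r^t\|^2.
$$

Also $\mathbb E\langle e,\zeta^t\rangle=0$ and $3\beta_t\le1/\mu$. With $c=3+5/\mu$, we obtain

$$
m_{t+1}\le\big(1-\tfrac{\mu\beta_t}4\big)m_t+cA\beta_t(\beta_t+\delta).
$$

By (2), $0\le\beta_{t+1}^{-1}-\beta_t^{-1}\le\mu/8$. Multiplying by $\beta_t\beta_{t+1}\le\beta_t^2$ shows that $(1-\mu\beta_t/8)\beta_t\le\beta_{t+1}$.

Let $M=A\max\{1/\beta_0,\,8c/\mu\}$, so that $m_0\le M\beta_0$. If $m_t\le M(\beta_t+\delta)$, then

$$
m_{t+1}\le M\big(1-\tfrac{\mu\beta_t}8\big)(\beta_t+\delta)\le M(\beta_{t+1}+\delta).
$$

The claim follows by induction. □

### A.2 The Smoothness of $F$ and Outer Descent

**Lemma A.2.** *We have $\nabla F(x)=\mathbb EG^\star$, and $\nabla F$ is bounded and Lipschitz with a constant $\ell_{F,1}\le C$.*

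*Proof.* Fix $\xi$, evaluate all derivatives at $(x,y^\star(x;\xi))$, and let $H=\nabla^2_{22}\bar g\succeq\mu I$. The implicit function theorem, applied to $\nabla_2\bar g=0$, shows that $x\mapsto y^\star$ has Jacobian $-H^{-1}\nabla^2_{21}\bar g$. This map is therefore $(\ell/\mu)$-Lipschitz, and the gradient of $x\mapsto\bar f(x,y^\star(x;\xi);\xi)$ is

$$
\nabla_1\bar f-\nabla^2_{12}\bar g\,H^{-1}\nabla_2\bar f=\mathbb E_{\eta|\xi}G^\star.
$$

Each of $\nabla\bar f$, $\nabla^2_{12}\bar g$ and $H^{-1}$ is bounded by $C$ and $C$-Lipschitz in $x$. For the inverse, use $H^{-1}-\tilde H^{-1}=H^{-1}(\tilde H-H)\tilde H^{-1}$. Sums and products of bounded Lipschitz maps are bounded and Lipschitz, so the displayed gradient has both properties uniformly in $\xi$. Averaging over $\xi$, with dominated convergence, finishes the proof. □

**Lemma A.3.** *Let $x_{k+1}=x_k-\alpha_kV_k$ with deterministic $\alpha_k>0$, and let $\mathbb E_k$ denote expectation given the iterations before the $k$-th. Suppose that $\|\mathbb E_kV_k-\nabla F(x_k)\|^2\le B_k$ and $\mathbb E_k\|V_k\|^2\le S$ for deterministic $B_k,S$. Then*

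$$
\sum_{k=1}^K\alpha_k\,\mathbb E\|\nabla F(x_k)\|^2\le2\Delta+\sum_{k=1}^K\big(\alpha_kB_k+\ell_{F,1}\alpha_k^2S\big).
$$

*Proof.* Lemma A.2 and the inequality $-2\langle v,v'\rangle\le-\|v\|^2+\|v-v'\|^2$ give

$$
\begin{aligned}
2\,\mathbb E_k[F(x_{k+1})-F(x_k)]
&\le-2\alpha_k\langle\nabla F(x_k),\mathbb E_kV_k\rangle+\ell_{F,1}\alpha_k^2S\\
&\le-\alpha_k\|\nabla F(x_k)\|^2+\alpha_kB_k+\ell_{F,1}\alpha_k^2S.
\end{aligned}
$$

Take expectations, sum over $k$, and use $F(x_{K+1})\ge\inf F$. □

### A.3 The Inner Loop: Proof of Proposition 3.1

Condition also on $\xi$ and $y^0$, and drop $x,\xi$ from the notation. The iterates $y^t,z^t$ are then functions of $\eta^0,\dots,\eta^{t-1}$, so they are independent of $\eta^t$.

**Step 1: the unpenalized iterates.** Strong convexity and Assumption 2.2 give $\|y^0-y^\star\|^2\le2b/\mu$. The vector $\zeta^t=\nabla_2g(y^\star;\eta^t)$ has mean zero and second moment at most $\tau_g^2$. Lemma A.1, with $\Phi_t=\nabla_2g(\cdot\,;\eta^t)$, $w^\star=y^\star$, $r^t=0$ and $\delta=0$, yields

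$$
\mathbb E\|y^t-y^\star\|^2\le C\beta_t.\tag{9}
$$

**Step 2: a change of variables.** Let $u^t=\lambda(z^t-y^t)$. For $i=1,2$, define

$$
\begin{aligned}
h_i(y,u;\eta)&=\nabla_if(y+u/\lambda;\eta)+\lambda\big[\nabla_ig(y+u/\lambda;\eta)-\nabla_ig(y;\eta)\big],\\
h_i^\star(\eta)&=\nabla_if(y^\star;\eta)+\nabla^2_{i2}g(y^\star;\eta)\,u^\star.
\end{aligned}
$$

Equations (2), (3) and (5) give the exact identities

$$
u^0=0,\qquad
u^{t+1}=u^t-\beta_th_2(y^t,u^t;\eta^t),\qquad
G(T,\lambda)=h_1(y^T,u^T;\eta),\qquad
G^\star=h_1^\star(\eta).
$$

As a function of $u$, the first term of $h_i$ is Lipschitz with constant $\ell_{f,1}/\lambda\le\mu/2$. The second term is $\ell$-Lipschitz, and for $i=2$ it is $\mu$-strongly monotone. Hence $h_1$ and $h_2$ are $\frac{3\ell}2$-Lipschitz in $u$, and $h_2$ is $\frac\mu2$-strongly monotone in $u$.

At $u=u^\star$, the fundamental theorem of calculus gives

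$$
h_i(y,u^\star;\eta)=\nabla_if(y+u^\star/\lambda;\eta)+\int_0^1\nabla^2_{i2}g(y+su^\star/\lambda;\eta)\,u^\star\,ds.
$$

Every evaluation point here lies within $\|y-y^\star\|+\|u^\star\|/\lambda$ of $y^\star$. Since $\|u^\star\|\le\ell_{f,0}/\mu$,

$$
\begin{aligned}
\|h_i(y,u^\star;\eta)-h_i^\star(\eta)\|
&\le\big(\ell_{f,1}+\ell_{g,2}\|u^\star\|\big)\big(\|y-y^\star\|+\|u^\star\|/\lambda\big)\\
&\le C\big(\|y-y^\star\|+\lambda^{-1}\big).
\end{aligned}\tag{10}
$$

**Step 3: the scaled difference.** Apply Lemma A.1 to $u^t$, with

$$
\Phi_t=h_2(y^t,\cdot\,;\eta^t),\qquad
w^\star=u^\star,\qquad
\zeta^t=h_2^\star(\eta^t),\qquad
r^t=h_2(y^t,u^\star;\eta^t)-h_2^\star(\eta^t).
$$

The initial error is $\|u^\star\|\le C$. The vector $\zeta^t$ is bounded by $C$ and independent of $u^t$, and it has mean zero by the definition of $u^\star$. By (9) and (10), $\mathbb E\|r^t\|^2\le C(\beta_t+\lambda^{-2})$. The lemma therefore applies with $\delta=\lambda^{-2}$ and gives

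$$
\mathbb E\|u^t-u^\star\|^2\le C(\beta_t+\lambda^{-2}).\tag{11}
$$

**Step 4: the estimator.** The Lipschitz bound on $h_1$ and (10) give

$$
\|G(T,\lambda)-G^\star\|\le\tfrac{3\ell}2\|u^T-u^\star\|+C\big(\|y^T-y^\star\|+\lambda^{-1}\big).
$$

Square, take expectations, and use (9), (11) and $\beta_T\le8/(\mu T)$. The constants do not depend on $\xi$ or $y^0$, so averaging over these proves (6). □

### A.4 Proof of Theorem 3.1

Let $V_k=G(T_k,\lambda_k)$, and let $C'$ denote constants that may also depend on $c_\alpha$ and $C_T$. We have $T_k\ge C_T\log(\lambda_0+1)\lambda_k^2$. Hence (6), Jensen's inequality, $\mathbb E_kG^\star=\nabla F(x_k)$ and $\|G^\star\|\le C$ give

$$
\|\mathbb E_kV_k-\nabla F(x_k)\|^2\le\frac{C'}{\sqrt{k+1}},\qquad
\mathbb E_k\|V_k\|^2\le C.
$$

The stepsizes decrease, so Lemma A.3 yields

$$
K\alpha_K\,\mathbb E\|\nabla F(x_R)\|^2\le2\Delta+\sum_{k=1}^K\frac{C'}{k+1}\le2\Delta+C'\log(K+1).
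$$

Since $K\alpha_K\ge c_\alpha\sqrt{K/2}$, the stated bound follows, and $K=\widetilde{\mathcal O}(\epsilon^{-4})$ suffices.

Iteration $k$ uses one context, three gradients in $x$, $T_k+1$ conditional samples and $3T_k$ gradients in $y$. The counts follow from $\sum_{k\le K}T_k=\widetilde{\mathcal O}(K^{3/2})=\widetilde{\mathcal O}(\epsilon^{-6})$. □

### A.5 Proof of Theorem 3.2

Fix an outer iteration. For $n\in[N]$, let $W_n=p_nG_0+G_n-G_{n-1}$. Then

$$
V=s_\nu W_\nu/p_\nu,\qquad \sum_{n=1}^NW_n=G_N.
$$

By (6), $\mathbb E\|G_n-G^\star\|^2\le C2^{-n}$ for all $n\ge0$. In particular, $\mathbb E\|G_0\|^2\le C$. Since $2^{-n}\le p_n\le2^{1-n}$,

$$
\mathbb E\|W_n\|^2\le3\,\mathbb E\big[p_n^2\|G_0\|^2+\|G_n-G^\star\|^2+\|G_{n-1}-G^\star\|^2\big]\le C2^{-n}.
$$

The level $\nu$ is independent of $(W_n)_{n\in[N]}$, so

$$
\mathbb E\|V\|^2=\sum_{n=1}^N\frac{s_n^2}{p_n}\,\mathbb E\|W_n\|^2\le CN.
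$$

Likewise $\mathbb EV=\sum_ns_n\mathbb EW_n$. Using $\mathbb EG^\star=\nabla F(x)$ and Jensen's inequality,

$$
\begin{aligned}
\|\mathbb EV-\nabla F(x)\|
&=\Big\|\mathbb E[G_N-G^\star]-(1-a_1)\sum_{c_0N<n\le N}\mathbb EW_n\Big\|\\
&\le C2^{-N/2}+C\sum_{n>c_0N}2^{-n/2}\le C2^{-c_0N/2}.
\end{aligned}
$$

Apply Lemma A.3 with $\alpha_k=\alpha_0$, $B_k=C2^{-c_0N}$ and $S=CN$, and divide by $\alpha_0K$. This proves (7). Under (8), each of its three terms is at most $\epsilon^2/3$.

It remains to count oracle calls. One outer iteration uses one context and at most nine gradients in $x$. It also uses $2^\nu+1$ conditional samples and at most four inner trajectories, each of length at most $2^\nu$. Moreover,

$$
\mathbb E\,2^\nu=\sum_{n=1}^Np_n2^n=\frac{N}{1-2^{-N}}\le2N.
$$

The totals are therefore $\mathcal O(K)$ for $\xi,\nabla_1f,\nabla_1g$, and $\mathcal O(KN)$ in expectation for $\eta,\nabla_2f,\nabla_2g$. With $N=\Theta(\log\epsilon^{-1})$ and $\alpha_0=\Theta(\epsilon^2/N)$, condition (8) allows $K=\mathcal O(N\epsilon^{-4})$. This gives the stated counts, all of which are $\widetilde{\mathcal O}(\epsilon^{-4})$. □
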